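# Recovery of a bivariate stable tail dependence function from one sample path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias-corrected estimators of the stable tail dependence function $L$ at a point $\mathbf x$ are built from the rank-based empirical estimator along the ray through $\mathbf x$. We ask what this single sample path reveals about $L$ elsewhere. In dimension two, suppose that the bias decays polynomially and that $L$ is smooth and non-degenerate near $\mathbf x$. If the ray has irrational slope, or is the diagonal and $L$ is symmetric, then every value of $L$ can be estimated from the path at rate $(\ln n)^{-1/2}$. The information comes from the noise created by ranking, and disappears if the true margins are used instead. Under a lower bound on the density, this rate is optimal off the ray. In dimension three or more, under the same bound, finitely many paths fail to allow consistent estimation at almost every point.

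**Keywords:** Multivariate extreme value statistics, stable tail dependence function, ranks, broken sample, optimal rate.

**AMS Subject classification:** 62G05, 62G20, 62G32.

## 1 Introduction and notations

An analysis of extremal dependence often starts with a plot of one estimated coefficient against the number of extreme observations used. The level of the plot estimates the coefficient, its trend indicates the bias, and its oscillations are discarded as noise. One coefficient cannot describe a whole dependence structure; see e.g. Furman *et al.* (2015). In this paper we show that, for two variables and under the conditions given below, the oscillations can.

Let $(X^{(1)},\dots,X^{(d)})$ have distribution function $F$ with continuous margins $F_j$, and put $\mathbf U:=(1-F_j(X^{(j)}))_{j\le d}$. With $R(\mathbf y):=\{\mathbf u: u_j\le y_j\text{ for some }j\}$, the stable tail dependence function is
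$$L(\mathbf y):=\lim_{t\to\infty}t\,\mathbb P(\mathbf U\in R(\mathbf y/t)),\qquad \mathbf y\in\mathbb R_+^d .$$
We always assume that it exists. It is homogeneous of order one, and $L(\mathbf y)=\mu(R(\mathbf y))$ for a measure $\mu$ on $(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$.

In an independent sample of size $n$ from $F$, let $r_i^{(j)}$ be the rank of $X_i^{(j)}$, counted from the top. The empirical estimator of Huang (1992) is
$$\widehat L_k(\mathbf x)=\frac{S(k\mathbf x)}k,\qquad S(\mathbf y):=\#\{i: r_i^{(j)}\le y_j\text{ for some }j\}.$$
Its fluctuations are described by $Z_L(\mathbf x):=W_L(\mathbf x)-\sum_jW_L(x_j\mathbf e_j)\partial_jL(\mathbf x)$, where the $\mathbf e_j$ are the unit vectors and $W_L$ is centered Gaussian with covariance $\mu(R(\mathbf x)\cap R(\mathbf y))$.

Fougères *et al.* (2015) and Beirlant *et al.* (2016) correct the bias of $\widehat L_k(\mathbf x)$ by means of $\widehat L_{k,a}(\mathbf x):=a^{-1}\widehat L_k(a\mathbf x)$. Knowing these statistics for all $k$ and $a$ amounts to knowing $s\mapsto S(s\mathbf x)$, which we call the *sample path at* $\mathbf x$. From this path Beirlant *et al.* (2016) extract three quantities: $L(\mathbf x)$, the size of the bias, and the second order parameter $\rho$. Can one also extract $L(\mathbf z)$ for $\mathbf z$ off the ray through $\mathbf x$?

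If the true margins are used in place of the ranks, the answer is no. The path is then a rescaled empirical distribution function of $\min_jU^{(j)}/x_j$, and its law depends only on $u\mapsto\mathbb P(\mathbf U\in R(u\mathbf x))$. With ranks the answer depends on the dimension.

We are not aware of earlier work on this question. Bücher (2014) showed that ranks can reduce the variance of the empirical estimator. Closest to our starting point, Garcin and Nicolas (2023) computed the covariance of the empirical tail dependence coefficient at two thresholds, for use in threshold selection; off-diagonal values of the copula appear in their formula. Our linearization is a quantitative version, in one direction, of the expansion of the empirical spectral measure by Einmahl *et al.* (2001); see also Lhaut and Segers (2023), and Bücher *et al.* (2026) for $\widehat L_k$. Logarithmic averaging over one path comes from almost sure central limit theory (Brosamler, 1988), and was used for variance estimation by Peligrad and Shao (1994). Our lower bound is a reduction to the broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005; Jiao *et al.*, 2025).

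We use the following conditions, with $\|\cdot\|$ the maximum norm.

**Bias condition (A):** There exist $C_0>0$ and $\gamma\in(0,1]$ such that $|\mathbb P(\mathbf U\in R(\mathbf u))-L(\mathbf u)|\le C_0\|\mathbf u\|^{1+\gamma}$ on $[0,1]^d$.

**Smoothness condition (B) at $\mathbf x\in(0,\infty)^2$:** $L$ is three times continuously differentiable near $\mathbf x$, and $0<\partial_jL(\mathbf x)<1$ for $j=1,2$.

**Density condition (C) at $\mathbf z\in(0,\infty)^d$:** There exist $c_0>0$ and an open cone $\mathcal C\ni\mathbf z$ such that the law of $\mathbf U$ is bounded below by the measure $c_0\|\mathbf u\|^{1-d}d\mathbf u$ on $\mathcal C\cap\{\|\mathbf u\|<c_0\}$.

Condition (A) follows from the second order condition of Beirlant *et al.* (2016) when $\rho<0$. Condition (B) requires nothing away from the ray. Condition (C) is used only for the negative results.

Section 2 contains the estimators, their asymptotic properties and the lower bounds. Examples are given in Section 3, and all proofs are in the Appendix.

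## 2 Estimators and asymptotic properties

Until Theorem 3 we take $d=2$. Put
$$p_j:=\partial_jL(\mathbf x),\quad q_j:=1-p_j,\quad P_j:=x_jp_j,\quad Q_j:=x_jq_j,\quad \kappa:=-x_1x_2\,\partial_1\partial_2L(\mathbf x).$$
By homogeneity, $L(\mathbf x)=P_1+P_2$ and $\kappa=x_j^2\partial_j^2L(\mathbf x)$ for $j=1,2$. The values of $L$ on the two sides of the ray are encoded by
$$\phi_1(u,v):=L(ux_1,vx_2)-vx_2,\qquad \phi_2(u,v):=L(vx_1,ux_2)-vx_1,$$
taken at $u\le v$.

Write $S_0(s):=S(s\mathbf x)$. This path can jump only at multiples of $1/x_1$ or of $1/x_2$. If $x_1/x_2$ is irrational, the two kinds of jump never coincide, and we let $S_1(s)$ be the sum of the jumps of the first kind up to time $s$. For $i,i'\in\{0,1\}$ define
$$Y_{i,l}(a):=\frac{S_i(la)}l-a\frac{S_i(k)}k,\qquad \widehat\Gamma_{ii'}(a,b):=\frac1{\ln k}\sum_{l=1}^kY_{i,l}(a)Y_{i',l}(b).$$
In particular $Y_{0,l}(a)=a\{\widehat L_{l,a}(\mathbf x)-\widehat L_k(\mathbf x)\}$. All these statistics are functions of the path at $\mathbf x$. An estimator below is set to zero whenever it is undefined.

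**Theorem 1:** *Assume (A), and (B) at $\mathbf x$. Let $k\to\infty$ with $k=O(n^{\gamma/9})$. The covariance $\Gamma(a,b):=\mathbb E[Z_L(a\mathbf x)Z_L(b\mathbf x)]$ satisfies*
$$\Gamma(a,b)=q_1p_2\,\phi_1(a,b)+q_2p_1\,\phi_2(a,b),\qquad 0<a\le b,\tag{1}$$
*and for all $a,b>0$*
$$\sqrt{\ln k}\,\big(\widehat\Gamma_{00}(a,b)-\Gamma(a,b)\big)\xrightarrow{d}\mathcal N\big(0,\sigma_\Gamma^2(a,b)\big),$$
*where*
$$\sigma_\Gamma^2(a,b):=2\int_0^1\{\Gamma(ua,a)\Gamma(ub,b)+\Gamma(ua,b)\Gamma(ub,a)\}\frac{du}{u^2}.$$

If $L$ is symmetric and $\mathbf x=\mathbf 1=(1,1)$, then (1) becomes
$$\Gamma(a,b)=\tfrac12L(\mathbf 1)\{2-L(\mathbf 1)\}\,\Lambda(a,b),\qquad\Lambda(a,b):=L(a,b)-\max(a,b).\tag{2}$$
Thus $L$ can be read directly from the covariance of the ordinary plot of $\widehat L_l(\mathbf 1)$ against $l$.

**Corollary 1:** *Under the assumptions of Theorem 1, with $\mathbf x=\mathbf 1$ and $L$ symmetric, we have for all $a,b>0$*
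$$\sqrt{\ln k}\left\{\max(a,b)+\frac{2\,\widehat\Gamma_{00}(a,b)}{\widehat L_k(\mathbf 1)\{2-\widehat L_k(\mathbf 1)\}}-L(a,b)\right\}\xrightarrow{d}\mathcal N\big(0,\sigma_\Lambda^2(a,b)\big).$$

Symmetry cannot be dropped here, since exchanging the two variables leaves the path at $\mathbf 1$ unchanged. In general, (1) gives only one combination of $\phi_1$ and $\phi_2$. For irrational slopes, $S_1$ supplies a second equation. Let $\varphi(v):=q_2p_1\phi_2(1,v)$.

**Proposition 1.** *Under the assumptions of Theorem 1, with $x_1/x_2$ irrational, we have for $v\ge1$*
$$\widehat J(v):=\widehat\Gamma_{01}(1,v)-\widehat\Gamma_{01}(1,1)=J(v)+O_{\mathbb P}\big((\ln k)^{-1/2}\big),$$
*where*
$$J(v):=\varphi(v)-\varphi(1)+\kappa\int_1^v\left\{\frac{\varphi(r)}{P_1}-\frac{\Gamma(1,r)-\varphi(r)}{P_2}\right\}\frac{dr}r.\tag{3}$$

Equation (3) is linear in $\varphi$. With $\omega:=\kappa(1/P_1+1/P_2)$ and
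$$G(v):=q_2p_1(P_2-Q_1)+J(v)+\frac\kappa{P_2}\int_1^v\Gamma(1,r)\frac{dr}r,$$
it reads $\varphi(v)+\omega\int_1^v\varphi(r)\,dr/r=G(v)$. Its unique solution is
$$\varphi(v)=G(v)-\omega\int_1^v(r/v)^\omega G(r)\frac{dr}r,\tag{4}$$
and then, by (1),
$$L(vx_1,x_2)=vx_1+\frac{\varphi(v)}{q_2p_1},\qquad L(x_1,vx_2)=vx_2+\frac{\Gamma(1,v)-\varphi(v)}{q_1p_2},\qquad v\ge1.\tag{5}$$
By homogeneity this determines $L$ on $(0,\infty)^2$.

It remains to estimate the constants. We take $\widehat P_1:=S_1(k)/k$ and $\widehat P_2:=\{S_0(k)-S_1(k)\}/k$, and define $\widehat p_j,\widehat q_j,\widehat Q_j$ accordingly. The curvature $\kappa$ is harder. A pilot estimator is the second difference
$$\widetilde\kappa:=\frac{\widehat\Gamma_{00}(1,1+2h_k)-2\widehat\Gamma_{00}(1,1+h_k)+\widehat\Gamma_{00}(1,1)}{h_k^2\,(\widehat q_1\widehat p_2+\widehat q_2\widehat p_1)},\qquad h_k:=(\ln k)^{-1/8},$$
but differencing loses accuracy. We restore it by using two functionals of adjacent pieces of the path which are asymptotically uncorrelated at the true $\kappa$. For $c\in[1,2]$ and $\theta\in\mathbb R$, let
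$$\begin{aligned}\widehat H_c(\theta):=\frac1{\ln k}\sum_{l=1}^k&\Big\{\widehat Q_2[Y_{1,l}(c)-Y_{1,l}(1)]-\theta\int_1^cY_{0,l}(u)\frac{du}u\Big\}\\ \times&\Big\{\widehat P_2[Y_{1,l}(c^2)-Y_{1,l}(c)]+\theta\int_c^{c^2}Y_{0,l}(v)\frac{dv}v\Big\}.\end{aligned}$$
Define $\widehat\kappa$ as a real critical point of the polynomial $\widehat\Phi(\theta):=\int_1^2\widehat H_c(\theta)^2dc$ nearest to $\widetilde\kappa$.

**Proposition 2.** *Under the assumptions of Proposition 1, $\widehat\kappa=\kappa+O_{\mathbb P}((\ln k)^{-1/2})$.*

Let $\check L_k$ be obtained by substituting $\widehat P_j$, $\widehat\kappa$, $\widehat\Gamma_{00}$ and $\widehat J$ in (4) and (5), and extending by homogeneity. This gives our main positive result.

**Theorem 2:** *Assume (A), and (B) at a point $\mathbf x$ with $x_1/x_2$ irrational. Let $k=[n^\beta]$ with $0<\beta\le\gamma/9$. Then $\check L_k$ depends only on the sample path at $\mathbf x$, and for every $\mathbf z\in(0,\infty)^2$*
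$$\check L_k(\mathbf z)=L(\mathbf z)+O_{\mathbb P}\big((\ln n)^{-1/2}\big).$$
*The bound is uniform over all $F$ which satisfy (A) with given constants and whose $L$ equals a given function on a given neighbourhood of $\mathbf x$.*

The same uniform rate holds for the estimator of Corollary 1, over symmetric $L$.

These estimators use only second moments, whereas the path has of the order of $n$ jumps. Its fine structure might therefore be expected to give a better rate, or to work in higher dimensions. Neither is the case, even if many paths are observed.

Let $d\ge2$ and let $\mathcal A\subset\mathbb R_+^d$ be a closed cone. Call $\mathbf z\in(0,\infty)^d$ *hidden from* $\mathcal A$ if no $\mathbf y\in\mathcal A$ satisfies $\mathbf y\le\mathbf z$ with equality in at least two coordinates. For $d=2$ this simply means $\mathbf z\notin\mathcal A$. If $\mathcal A$ is a finite union of rays, then every $\mathbf z$ outside finitely many hyperplanes is hidden.

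**Theorem 3:** *Let $\mathbf z$ be hidden from $\mathcal A$, and assume (C) at $\mathbf z$. There exist $\varepsilon_0,C>0$ and distributions $F_\varepsilon$, $|\varepsilon|\le\varepsilon_0$, having the margins of $F_0=F$, with the following properties.*

*(i) The stable tail dependence function of $F_\varepsilon$ is $L_\varepsilon=L+\varepsilon\Psi$, where $\Psi$ is smooth on $(0,\infty)^d$, $\Psi(\mathbf z)=1$, and $\Psi$ vanishes near $\mathcal A\setminus\{\mathbf 0\}$. For $\mathbf u$ near the origin, the bias $\mathbb P_\varepsilon(\mathbf U\in R(\mathbf u))-L_\varepsilon(\mathbf u)$ does not depend on $\varepsilon$.*

*(ii) For all $n\ge2$, the law $\mathbb Q_{n,\varepsilon}$ of $(S(\mathbf y))_{\mathbf y\in\mathcal A}$ under $F_\varepsilon$ satisfies*
$$d_{TV}(\mathbb Q_{n,\varepsilon},\mathbb Q_{n,0})\le\begin{cases}C\big(|\varepsilon|^{2/3}+|\varepsilon|\sqrt{\ln n}\big),&d=2,\\ C|\varepsilon|^{2/3},&d\ge3.\end{cases}$$

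*If $d=2$, $\mathcal A$ is the diagonal and $\mathbf U$ is exchangeable, the family can be chosen to preserve exchangeability.*

**Corollary 2:** *Under the assumptions of Theorem 3, consider estimators $T_n$ based on $(S(\mathbf y))_{\mathbf y\in\mathcal A}$. If $d=2$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{|\varepsilon|\le\varepsilon_0}\mathbb P_\varepsilon\Big(|T_n-L_\varepsilon(\mathbf z)|\ge\frac c{\sqrt{\ln n}}\Big)\ge\frac13 .$$
*If $d\ge3$ and $\varepsilon\ne0$ is fixed and small enough, no $T_n$ is consistent for the value at $\mathbf z$ under both $F_0$ and $F_\varepsilon$.*

When $F$ also satisfies (A) and (B), and $\mathcal A$ is the ray through $\mathbf x$, property (i) places the whole family in a class where our upper bounds are uniform. Hence $(\ln n)^{-1/2}$ is the minimax rate on that class. It does not improve if the bias is known, or if all paths are observed except those in an arbitrarily narrow open cone around $\mathbf z$.

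We do not determine the optimal constant. Apart from Corollary 1, we also leave open recovery from a path of rational slope.

## 3 Examples

**Extreme value distributions.** For these, $\mathbb P(\mathbf U\in R(\mathbf u))=1-e^{-L(\mathbf v)}$ with $v_j=-\ln(1-u_j)$, so (A) holds with $\gamma=1$. If $L$ is smooth on $(0,\infty)^d$, the density of $\mathbf U$ is a sum of non-negative terms, one of which is at least $e^{-L(\mathbf v)}|\partial_1\cdots\partial_dL(\mathbf v)|$. Thus (C) holds wherever this derivative is non-zero. In particular, the logistic model $L(\mathbf y)=(\sum_jy_j^{1/s})^s$, $0<s<1$, satisfies (A) and (C) in every dimension, and (B) everywhere when $d=2$.

**Two models with the same diagonal.** Consider the bivariate extreme value distributions with the mixed function $L(a,b)=a+b-ab/(a+b)$ and with the logistic function for $s=\log_2(3/2)$. Both copulas have diagonal $u^{3/2}$. With known margins, their paths at $\mathbf 1$ therefore have the same law for every $n$. However, as $a\to0$, $L(a,1)-1$ is of order $a^2$ in the first model and $a^{1/s}$ in the second. By Corollary 1, the rank-based paths distinguish the two with probability tending to one.

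The convergence is slow. In the mixed model, $\sigma_\Lambda^2$ is close to $6-8\ln2\approx0.45$ near $\mathbf 1$. Our estimators show what the path contains, and are not meant to replace $\widehat L_k(\mathbf z)$ when the data are available.

**Power kernels.** For $K(u)=(\tau+1)u^\tau$, the asymptotic variance of the estimator of Beirlant *et al.* (2016) is, by homogeneity of $\Gamma$,
$$\operatorname{Var}\Big(\int_0^1K(u)u^{-1}Z_L(u\mathbf x)du\Big)=\frac{2(\tau+1)^2}{2\tau+1}\int_0^1w^{\tau-1}\Gamma(w,1)\,dw .$$
In the setting of (2), the integral is proportional to the Mellin transform of $L(\cdot,1)-1$ on $(0,1)$. For $L(a,b)=(a^2+b^2)^{1/2}$, $\mathbf x=\mathbf 1$ and $\tau=2$, the ratio of this variance to $\operatorname{Var}Z_L(\mathbf 1)$ is $3(4\sqrt2-5)/\{5(\sqrt2-1)\}\approx0.95$. So the limit as $\tau\to\infty$ in their Corollary 2 need not be the smallest variance.

## 4 Appendix: Proofs

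Throughout, $C$ is a constant that may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

### 4.1 Preliminary lemmas

Let $d=2$ and let $\Pi$ be a Poisson process with intensity $\mu$. Rank each coordinate of its points in increasing order, an infinite coordinate having infinite rank. Define $S$ from these ranks as before. We call this the Poisson model.

**Lemma 1.** *Under (A), if $m\to\infty$ through integers with $m=O(n^{\gamma/9})$, the total variation distance between the laws of $(S(\mathbf y))_{\mathbf y\in[0,m]^2}$ in the sample and in the Poisson model tends to zero.*

*Proof.* Cut $(0,2m]$ into $2m^3$ intervals of length $m^{-2}$, and add the interval $(2m,\infty]$. Consider the $O(m^6)$ product cells other than $(2m,\infty]^2$. The $\mu$-measure of a cell is a signed sum of at most four values of $L$ on $[0,2m]^2$. By (A), it differs from the expected number of points $n\mathbf U_i$ in the cell by $O(m^{1+\gamma}n^{-\gamma})$.

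The binomial$(n,p)$ law is within $np^2$ of the Poisson$(np)$ law (Le Cam, 1960). Apply this to the total count, for which $p\le4m/n$, and then compare the Poisson means cell by cell. The two arrays of cell counts are at distance $O(m^2/n+m^{7+\gamma}n^{-\gamma})=o(1)$.

The counts determine $S$ on $[0,m]^2$ provided each margin has at least $m$ points in $(0,2m]$, with no two in the same short interval. In the Poisson model this fails with probability $O(1/m)$. ∎

At a given argument, each of our estimators uses $S$ only on $[0,Ck]^2$. We may therefore work in the Poisson model until the end of Section 4.5.

Divide the $j$-th coordinate by $x_j$, and call the new coordinates $(t_1,t_2)$ and the new intensity $\mu_{\mathbf x}$. Put $\nu:=\Pi-\mu_{\mathbf x}$. The margins of $\mu_{\mathbf x}$ are $x_j\,dt$, and
$$\mu_{\mathbf x}(t_1\le u,\,t_2>v)=\phi_1(u,v),\qquad\mu_{\mathbf x}(t_2\le u,\,t_1>v)=\phi_2(u,v).$$
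By (B) and homogeneity, $\mu_{\mathbf x}$ has, in a cone around the diagonal, the density
$$\kappa/t_1+O(|t_2-t_1|/t_1^2).\tag{6}$$
Since $\partial_u\phi_1=P_1$ on the diagonal, we also have $\mu_{\mathbf x}(t_1\le s,\,t_1<t_2)=P_1s$. Hence the following functions have $\mu_{\mathbf x}$-integral zero:
$$\begin{aligned}f_s&:=\mathbb 1_{\{t_1\wedge t_2\le s\}}-p_1\mathbb 1_{\{t_1\le s\}}-p_2\mathbb 1_{\{t_2\le s\}},& e_s&:=\mathbb 1_{\{t_1\le s\}}(\mathbb 1_{\{t_1<t_2\}}-p_1),\\ \delta_s&:=x_2^{-1}\mathbb 1_{\{t_2\le s\}}-x_1^{-1}\mathbb 1_{\{t_1\le s\}},& g_s&:=e_s+\kappa\int_0^s\delta_r\frac{dr}r.\end{aligned}$$
They vanish outside $\{t_1\wedge t_2\le s\}$ and depend only on $\mathbf t/s$. For $1\le p<\infty$, their $L^p(\mu_{\mathbf x})$-norms are finite and proportional to $s^{1/p}$. By the definition of $Z_L$, $\Gamma(a,b)=\mu_{\mathbf x}(f_af_b)$.

With $N_j(r):=\Pi(t_j\le r)/x_j$, we have
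$$S_0(s)=\Pi\big(N_1(t_1)\wedge N_2(t_2)\le s\big),\qquad S_1(s)=\Pi\big(N_1(t_1)\le s,\ N_1(t_1)<N_2(t_2)\big).$$
For rational slopes we take the second formula as the definition of $S_1$.

**Lemma 2.** *Under (B), for all $s>0$,*
$$\|S_0(s)-sL(\mathbf x)-\nu(f_s)\|_4+\|S_1(s)-sP_1-\nu(g_s)\|_4\le C(1+s)^{0.47}.$$

*Proof.* We treat $S_1$, by an argument that also applies with $N_1(t_1)\le N_2(t_2)$ in its definition. Exchanging the coordinates in that version and adding the two expansions gives the result for $S_0$, because the terms in $\kappa$ cancel.

Since $S_1(s)\le x_1s$ and $\|\nu(g_s)\|_8\le C(1+s)$, it suffices to show for large $s$ that
$$S_1(2s)-S_1(s)=sP_1+\nu(g_{2s}-g_s)+O(s^{0.47})\tag{7}$$
outside an event of probability $O(s^{-8})$. Hölder's inequality and summation over dyadic scales then give the lemma.

Let $\alpha\in\{1,\,0.9,\,0.42\}$. By Bernstein's inequality, a set $E$ with $\mu_{\mathbf x}(E)\le Cs^\alpha$ satisfies $|\nu(E)|\le s^{\alpha/2+0.01}$, except with probability at most $2\exp(-s^{0.02}/C)$. Apply this to the polynomially many sets below that have integer endpoints, and pass to the others by monotonicity. Outside an event of probability $O(s^{-8})$ we obtain:

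(a) $|N_j(r)-r|\le Cs^{0.51}$ for $r\le4s$;

(b) $|\nu(t_j\in I)|+|\nu(t_1\in I,\,t_1<t_2)|\le Cs^{0.46}$ for all intervals $I\subset(0,4s]$ of length at most $2s^{0.9}$;

(c) $|\nu(t_1\in I,\ t_2-t_1\text{ between }0\text{ and }w)|\le Cs^{0.22}$ for all such $I\subset[s/2,3s]$ and all $|w|\le s^{0.52}$.

The condition $s<N_1(t_1)\le2s$ means that $t_1$ lies in an interval $[T_s,T_{2s})$, where $N_1(T_r)=r+O(1)$. By (a) and (b), $T_r=r-\nu(t_1\le r)/x_1+O(s^{0.46})$ for $r=s,2s$. Using (b) again,
$$\Pi\big(t_1\in[T_s,T_{2s}),\ t_1<t_2\big)=sP_1+\nu(e_{2s}-e_s)+O(s^{0.46}).\tag{8}$$

Put $D(r):=N_2(r)-N_1(r)=\nu(\delta_r)$. Cut $[T_s,T_{2s})$ into $O(s^{0.1})$ intervals $I$ of length at most $s^{0.9}$, with left endpoints $r_I$. For $t_1\in I$ and $|w|\le s^{0.52}$, (b) gives
$$N_2(t_1+w)-N_1(t_1)=w+D(r_I)+O(s^{0.46}).$$
As $N_2$ is monotone, the number of points with $t_1\in I$ and $N_1(t_1)<N_2(t_2)$ lies between the two numbers $\Pi(t_1\in I,\ t_2-t_1>-D(r_I)\pm s^{0.47})$. The same holds with $\le$ in place of $<$. By (a), (c) and (6), these two numbers equal
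$$\Pi(t_1\in I,\ t_1<t_2)+\kappa\{D(r_I)\mp s^{0.47}\}\int_I\frac{dr}r+O(s^{0.22}).$$
By (a) and (b), the middle terms sum over $I$ to $\kappa\int_s^{2s}D(r)\,dr/r+O(s^{0.47})$. Together with (8), this proves (7). ∎

In particular, $\widehat P_j-P_j$ and $\widehat L_k(\mathbf x)-L(\mathbf x)$ are $O_{\mathbb P}(k^{-1/2})$. Write $f^0:=f$ and $f^1:=g$.

**Lemma 3.** *Under (B), for every $T>0$, $k\ge2$ and $i,i'\in\{0,1\}$,*
$$\sup_{0<a,b\le T}\big\|\widehat\Gamma_{ii'}(a,b)-\mu_{\mathbf x}(f_a^if_b^{i'})\big\|_2\le C(\ln k)^{-1/2}.$$

*Proof.* Put $\zeta_l:=l^{-1/2}\nu(f^i_{la})$ and $\zeta_l':=l^{-1/2}\nu(f^{i'}_{lb})$. The joint cumulant of $m\ge2$ compensated Poisson integrals is the integral of the product of the integrands. Take $m$ of our variables, with smallest index $l_-$ and largest index $l_+$. Apply Hölder's inequality with exponent $4/3$ for one factor of index $l_-$ and exponent $4(m-1)$ for the others. This bounds their joint cumulant by
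$$C\,(l_-/l_+)^{1/4}\,l_-^{\,1-m/2}.\tag{9}$$
In particular $\zeta_l$ and $\zeta'_l$ are bounded in $L^4$. By Lemma 2, $\|\sqrt l\,Y_{i,l}(a)-\zeta_l\|_4\le C(l^{-0.03}+\sqrt{l/k})$, and likewise for $\zeta'_l$. Consequently
$$\big\|(\ln k)\,\widehat\Gamma_{ii'}(a,b)-V_k\big\|_2\le C,\qquad V_k:=\sum_{l\le k}\zeta_l\zeta_l'/l.\tag{10}$$
By homogeneity, $\mathbb EV_k=\mu_{\mathbf x}(f^i_af^{i'}_b)\ln k+O(1)$.

The joint cumulant of $m\ge2$ products $\zeta_{l_1}\zeta'_{l_1},\dots,\zeta_{l_m}\zeta'_{l_m}$ is a sum of products of block cumulants, over those partitions of the $2m$ factors which connect all $m$ pairs (Leonov and Shiryaev, 1959). Partitions with a singleton contribute zero. In the others, connectedness implies that the index ranges of the blocks cover $[\min l_j,\max l_j]$. By (9), each term is therefore at most $C(\min l_j/\max l_j)^{1/4}$. Since $\sum_{l'\ge l}(l/l')^c/l'$ is bounded in $l$ for each $c>0$, summation gives
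$$|\operatorname{cum}_m(V_k)|\le C_m\ln k,\qquad m\ge2.\tag{11}$$
The case $m=2$ and (10) prove the lemma. ∎

### 4.2 Proof of Theorem 1 and Corollary 1

Let $\xi$ vanish outside $\{t_1\wedge t_2\le a\}$ and satisfy $\mu_{\mathbf x}(\xi)=0$. For $v\ge a$ put
$$m_1(v):=\mu_{\mathbf x}(\xi\mathbb 1_{\{t_2>v\}}),\qquad m_2(v):=\mu_{\mathbf x}(\xi\mathbb 1_{\{t_1>v\}}).$$
Let $a\le b\le v$. On $\{t_1\wedge t_2\le a\}$ we have $f_v=1-p_1-p_2+p_1\mathbb 1_{\{t_1>v\}}+p_2\mathbb 1_{\{t_2>v\}}$ and $e_v-e_b=-p_1\mathbb 1_{\{b<t_1\le v\}}$. Hence
$$\mu_{\mathbf x}(\xi f_v)=p_2m_1(v)+p_1m_2(v),\tag{12}$$
$$\mu_{\mathbf x}(\xi(g_v-g_b))=p_1\{m_2(v)-m_2(b)\}+\kappa\int_b^v\Big\{\frac{m_2(r)}{x_1}-\frac{m_1(r)}{x_2}\Big\}\frac{dr}r.\tag{13}$$
Directly from the definitions, with $\phi_j=\phi_j(a,v)$,
$$(m_1(v),m_2(v))=\begin{cases}(q_1\phi_1,\ q_2\phi_2)&\text{for }\xi=f_a,\\ (q_1\phi_1,\ 0)&\text{for }\xi=e_a,\\ (-\phi_1/x_1,\ \phi_2/x_2)&\text{for }\xi=\delta_a.\end{cases}\tag{14}$$
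Formula (1) follows from (12) and (14).

Now take $i=i'=0$ in (10). By (9), the fourth order cumulants and the diagonal terms contribute $O(1)$ to $\operatorname{Var}V_k$. Let $\Sigma(u)$ be the integrand in the definition of $\sigma^2_\Gamma$, including the factor $u^{-2}$. The remaining terms add up to
$$2\sum_{l'\le k}\frac1{l'}\cdot\frac1{l'}\sum_{l<l'}\Sigma(l/l').$$
The function $\Sigma$ is continuous on $(0,1]$, and it is bounded because $0\le\phi_j(u,v)\le ux_j$. The inner Riemann sums therefore converge, and $\operatorname{Var}V_k/\ln k\to\sigma_\Gamma^2(a,b)$. By (11), the cumulants of $V_k/\sqrt{\ln k}$ of order at least three tend to zero. The method of moments and (10) give Theorem 1.

In the symmetric case, $p_1=p_2=L(\mathbf 1)/2$ and $\phi_1=\phi_2=\Lambda$ for $a\le b$. This gives (2), and Corollary 1 follows by Slutsky's theorem.

### 4.3 Proof of Proposition 1

By Lemma 3, $\widehat J(v)$ estimates $\mu_{\mathbf x}(f_1(g_v-g_1))$ at the stated rate. Apply (13) with $\xi=f_1$ and $b=1$. By (14) and (1), $p_1m_2(r)=\varphi(r)$ and $p_2m_1(r)=\Gamma(1,r)-\varphi(r)$, which gives (3).

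### 4.4 Proof of Proposition 2

The population version of $\widehat H_c(\theta)$ is $H_c(\theta):=\mu_{\mathbf x}(\xi\xi')$, where
$$\xi:=Q_2(g_c-g_1)-\theta\int_1^cf_u\frac{du}u,\qquad \xi':=P_2(g_{c^2}-g_c)+\theta\int_c^{c^2}f_v\frac{dv}v.$$
For this $\xi$ and $v\ge c$, (14) gives, with $\phi_j=\phi_j(u,v)$,
$$m_1(v)=\int_1^c\Big\{Q_2q_1\,u\partial_u\phi_1-\Big(\frac{\kappa Q_2}{x_1}+\theta q_1\Big)\phi_1\Big\}\frac{du}u,\qquad m_2(v)=(\kappa-\theta)\,q_2\int_1^c\phi_2\frac{du}u.$$
The $\phi_j$ are Lipschitz, so their derivatives may be taken almost everywhere. By (12) and (13),
$$H_c(\theta)=\int_c^{c^2}\Big\{(\theta-\kappa)p_2m_1(v)+P_2p_1\,vm_2'(v)+\Big(\frac{\kappa P_2}{x_1}+\theta p_1\Big)m_2(v)\Big\}\frac{dv}v.$$
Every term contains the factor $\theta-\kappa$. Thus $H_c(\kappa)=0$ and
$$H_c'(\kappa)=\frac{P_2Q_2}{x_1x_2}\int_c^{c^2}\!\!\int_1^c\mathcal G(u,v)\frac{du\,dv}{uv},$$
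where
$$\mathcal G:=Q_1\,u\partial_u\phi_1-P_1\,v\partial_v\phi_2-\kappa\Big\{\Big(1+\frac{Q_1}{Q_2}\Big)\phi_1+\Big(1+\frac{P_1}{P_2}\Big)\phi_2\Big\}.$$

We show that this root is simple when $c>1$ is close to one. At $(1,1)$,
$$\phi_1=P_1-Q_2,\quad\phi_2=P_2-Q_1,\quad\partial_u\phi_1=P_1,\quad\partial_v\phi_1=-Q_2,\quad\partial_v\phi_2=-Q_1,$$
and $\partial_v^2\phi_1=\partial_v^2\phi_2=-\partial_u\partial_v\phi_1=\kappa$. Therefore
$$\begin{aligned}\mathcal G(1,1)&=2P_1Q_1-\kappa\Big\{2P_1-2Q_1+P_2-Q_2+\frac{P_1Q_1}{Q_2}-\frac{P_1Q_1}{P_2}\Big\},\\ \partial_v\mathcal G(1,1)&=P_1Q_1-\kappa\Big\{P_1-Q_1-Q_2-\frac{P_1Q_1}{P_2}\Big\}.\end{aligned}$$
If $\kappa=0$, the first quantity is positive. If $\kappa\ne0$, then
$$\mathcal G(1,1)-2\,\partial_v\mathcal G(1,1)=-\kappa x_2\Big(1+\frac{P_1Q_1}{P_2Q_2}\Big)\ne0.$$
So the two quantities never vanish together. As $\mathcal G$ is homogeneous and continuously differentiable near $(1,1)$, it has a constant non-zero sign on $\{1<v/u<1+\eta\}$ for some $\eta>0$. Hence $H'_c(\kappa)\neq0$ whenever $1<c^2<1+\eta$.

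It follows that $\Phi(\theta):=\int_1^2H_c(\theta)^2dc$ satisfies $\Phi'(\kappa)=0$ and $\Phi''(\kappa)=2\int_1^2H_c'(\kappa)^2dc>0$. By Lemma 3 and Fubini's theorem, the three coefficients of $\widehat H_c-H_c$ are $O_{\mathbb P}((\ln k)^{-1/2})$ in $L^2(dc)$. The coefficients of $\widehat\Phi-\Phi$ are then of the same order. With probability tending to one, $\widehat\Phi''\ge\Phi''(\kappa)/2$ on a fixed neighbourhood of $\kappa$, and $\widehat\Phi'$ has exactly one zero there. That zero is at distance $O_{\mathbb P}((\ln k)^{-1/2})$ from $\kappa$.

Finally, by (1), the right second derivative of $\Gamma(1,\cdot)$ at $1$ is $(q_1p_2+q_2p_1)\kappa$. Lemma 3 gives $\widetilde\kappa=\kappa+o(1)+O_{\mathbb P}((\ln k)^{-1/4})$. So $\widehat\kappa$ is the zero just found, with probability tending to one.

### 4.5 Proof of Theorem 2

Write $\mathbf z$ as a multiple of $(vx_1,x_2)$ or $(x_1,vx_2)$ with $v\ge1$. By Lemma 3 and Fubini's theorem, the errors of $\widehat\Gamma_{00}(1,\cdot)$ and $\widehat J$ are $O_{\mathbb P}((\ln k)^{-1/2})$, both at $v$ and in $L^1[1,v]$. The errors of $\widehat P_j$ and $\widehat\kappa$ satisfy the same bound. By (B), formulas (4) and (5) are locally Lipschitz in these quantities. Since $\ln k\sim\beta\ln n$, the rate follows.

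As for uniformity, Lemma 1 involves $F$ only through the constants in (A). Lemmas 2 and 3 involve only the margins of $\mu_{\mathbf x}$ and $L$ near $\mathbf x$. The bias of $\widetilde\kappa$ and our lower bound on $\Phi''(\kappa)$ also depend only on $L$ near $\mathbf x$. The functions $\Gamma$, $J$ and the coefficients of $\Phi$ are uniformly bounded on the ranges used, by the Cauchy–Schwarz inequality. The same remarks apply to the estimator of Corollary 1.

### 4.6 Proof of Theorem 3

We need an elementary bound for broken samples. For $d=2$, sharper results are given by Bai and Hsing (2005) and Jiao *et al.* (2025).

**Lemma 4.** *Let $\pi$ be the uniform law on a box in $\mathbb R^d$. Let $h$ integrate to zero in each variable separately, with $\varrho:=\sup h^2\le1$. Draw $N$ independent points and keep only the $d$ vectors of marginal order statistics. The $\chi^2$-divergence of their law under $(1+h)\pi$ from their law under $\pi$ is at most $\sum_{l=1}^N\binom Nl^{2-d}\varrho^l$.*

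*Proof.* Under $\pi$, the $Nd$ coordinates $u_{i,j}$ are independent. The likelihood ratio is the average of $\prod_i\{1+h(u_{\sigma_1(i),1},\dots,u_{\sigma_d(i),d})\}$ over all permutations $\sigma_1,\dots,\sigma_d$. Expanding the product, it equals
$$1+\sum_{l=1}^N\binom Nl^{1-d}\sum_{|I_1|=\dots=|I_d|=l}h_{I_1,\dots,I_d}.$$
Here $h_{I_1,\dots,I_d}$ is an average of products of $l$ factors $h$, each product using every variable $u_{i,j}$, $i\in I_j$, exactly once. It is bounded by $\varrho^{l/2}$ and has mean zero in each of these variables. Distinct terms are therefore orthogonal, and there are $\binom Nl^d$ of them for each $l$. ∎

*Construction of the family.* Since $\mathcal A$ is closed and $\mathbf z$ is hidden, compactness gives $\eta\in(0,1/4)$ such that
$$\text{no }\mathbf y\in\mathcal A\text{ has }\mathbf y\le(1+2\eta)\mathbf z\text{ and }y_j\ge(1-2\eta)z_j\text{ for two indices }j.\tag{15}$$
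Decreasing $\eta$, we may assume that $B:=\prod_j[(1-\eta)z_j,(1+\eta)z_j]$ lies in $\mathcal C$. By (15), $B$ does not meet $\mathcal A$.

Put $\lambda:=1/(1+\eta/2)$. Choose $\psi\in C_c^\infty(\lambda,1/\lambda)$ with $\sum_{m\in\mathbb Z}\psi(\lambda^{-m}t)=1$ for $t>0$. Choose $\Psi$ smooth on $(0,\infty)^d$ and homogeneous of order one, with $\Psi(\mathbf z)=1$. Take its support to be a cone around $\mathbf z$ so narrow that $b(\mathbf u):=\Psi(\mathbf u)\psi(u_1/z_1)$ is supported in the interior of $B$. Then $\Psi(\mathbf u)=\sum_{m\in\mathbb Z}\lambda^mb(\lambda^{-m}\mathbf u)$.

Let $\pi_m$ be the uniform law on $\lambda^mB$. These boxes have bounded overlap, and the density of $\lambda^m\pi_m$ is at most $C\|\mathbf u\|^{1-d}$. By (C), for some $m_0\ge1$ and $c_1>0$, the law of $\mathbf U$ can be written as
$$\pi_*+\sum_{m\ge m_0}c_1\lambda^m\pi_m,$$
where $\pi_*$ is a non-negative measure.

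Put $h:=(-1)^{d+1}c_1^{-1}\operatorname{vol}(B)\,\partial_1\cdots\partial_db$ and $\varepsilon_0:=\min\{1,1/(2\sup|h|)\}$. Define $\mathbb P_\varepsilon$ by replacing each $\pi_m$ with $\{1+\varepsilon h(\lambda^{-m}\,\cdot)\}\pi_m$. Since $h$ integrates to zero in each variable, this is a probability law with uniform margins. Let $F_\varepsilon$ be the corresponding law of $(F_j^{-1}(1-U^{(j)}))_j$. Integration gives
$$\mathbb P_\varepsilon(\mathbf U\in R(\mathbf u))=\mathbb P_0(\mathbf U\in R(\mathbf u))+\varepsilon\sum_{m\ge m_0}\lambda^mb(\lambda^{-m}\mathbf u).$$
The sum equals $\Psi(\mathbf u)$ near the origin, which proves (i).

*Reduction to broken samples.* Give each observation the label, $*$ or $m$, of the mixture component from which it is drawn. The law of the labels does not depend on $\varepsilon$. Fix $M\ge1$, and call a label $m$ *crowded* if $n\lambda^m\ge M$. Let $\mathcal T$ consist of:

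- all the labels;
- all observations whose label is not crowded;
- for each crowded label, the marginal order statistics of its observations.

Then $\mathcal T$ determines the marginal empirical distributions, and hence the rank of every coordinate value.

Let $E$ be the event that, for each crowded $m$, each $j$ and both signs, $\#\{i:U_i^{(j)}\le(1\pm\eta)\lambda^mz_j\}$ is within $\eta n\lambda^mz_j$ of its mean. Chebyshev's inequality and a geometric sum give $\mathbb P_\varepsilon(E^c)\le C/M$. On $E$, the $j$-th ranks of all observations with a crowded label $m$ lie between $(1-2\eta)n\lambda^mz_j$ and $(1+2\eta)n\lambda^mz_j$.

Take $\mathbf y\in\mathcal A$ and apply (15) to $\mathbf y/(n\lambda^m)$. There are two cases.

- Some $y_j$ exceeds $(1+2\eta)n\lambda^mz_j$. Then all observations with label $m$ are counted in $S(\mathbf y)$.
- At most one $y_j$ reaches $(1-2\eta)n\lambda^mz_j$. Then their contribution to $S(\mathbf y)$ depends only on their ranks in that coordinate.

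So on $E$, $(S(\mathbf y))_{\mathbf y\in\mathcal A}$ is a fixed function of $\mathcal T$. Let $\mathcal K$ be the Kullback–Leibler divergence of the law of $\mathcal T$ under $\mathbb P_\varepsilon$ from its law under $\mathbb P_0$. By Pinsker's inequality,
$$d_{TV}(\mathbb Q_{n,\varepsilon},\mathbb Q_{n,0})\le C/M+\sqrt{\mathcal K}.\tag{16}$$

*Bound on $\mathcal K$.* Given the labels, the groups are independent. Their divergences add, and each is at most the corresponding $\chi^2$-divergence. Put $\varrho:=\varepsilon^2\sup h^2\le1/4$.

The label $*$ contributes nothing. The other non-crowded labels carry at most $CM$ observations on average, each contributing at most $\varrho$. A crowded label has a binomial$(n,c_1\lambda^m)$ number $N$ of observations, and we apply Lemma 4 to them.

If $d=2$, each crowded label contributes at most $2\varrho$, and there are at most $C\ln n$ such labels. If $d\ge3$, the inequality $\binom Nl\ge N/l$ bounds the contribution by $4\varrho/(N+1)$. Its expectation is at most $4\varrho/(c_1n\lambda^m)$, and the sum over crowded labels is at most $C\varrho$. Altogether
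$$\mathcal K\le C\varepsilon^2\big(M+\mathbb 1_{\{d=2\}}\ln n\big).$$
Taking $M=|\varepsilon|^{-2/3}$ in (16) proves (ii).

In the exchangeable case, add the mirror images of the boxes as further labels, with the mirrored perturbation. They lie on the other side of the diagonal. The function $\Psi$ becomes $\Psi(u_1,u_2)+\Psi(u_2,u_1)$, and the proof is otherwise unchanged.

### 4.7 Proof of Corollary 2

Since $L_\varepsilon(\mathbf z)-L_0(\mathbf z)=\varepsilon$, any estimator has an error of at least $|\varepsilon|/2$ with probability at least $\{1-d_{TV}(\mathbb Q_{n,\varepsilon},\mathbb Q_{n,0})\}/2$ under one of $F_0$ and $F_\varepsilon$. For $d=2$, take $\varepsilon=2c/\sqrt{\ln n}$ with $c=1/(8C)$, where $C$ is the constant of Theorem 3. The distance is then at most $1/4+o(1)$. For $d\ge3$, take any fixed $\varepsilon\neq0$ in the family with $C|\varepsilon|^{2/3}<1$.

## References

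[1] Bai, Z., Hsing, T., 2005. The broken sample problem. Probability Theory and Related Fields, 131, 528–552.

[2] Beirlant, J., Escobar-Bach, M., Goegebeur, Y., Guillou, A., 2016. Bias-corrected estimation of stable tail dependence function. Journal of Multivariate Analysis, 143, 453–466.

[3] Brosamler, G.A., 1988. An almost everywhere central limit theorem. Mathematical Proceedings of the Cambridge Philosophical Society, 104, 561–574.

[4] Bücher, A., 2014. A note on nonparametric estimation of bivariate tail dependence. Statistics & Risk Modeling, 31, 151–162.

[5] Bücher, A., Choi, Y., Effertz, K., Volgushev, S., 2026. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

[6] DeGroot, M.H., Goel, P.K., 1980. Estimation of the correlation coefficient from a broken random sample. Annals of Statistics, 8, 264–278.

[7] Einmahl, J.H.J., de Haan, L., Piterbarg, V.I., 2001. Nonparametric estimation of the spectral measure of an extreme value distribution. Annals of Statistics, 29, 1401–1423.

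[8] Fougères, A.L., de Haan, L., Mercadier, C., 2015. Bias correction in multivariate extremes. Annals of Statistics, 43, 903–934.

[9] Furman, E., Su, J., Zitikis, R., 2015. Paths and indices of maximal tail dependence. ASTIN Bulletin, 45, 661–678.

[10] Garcin, M., Nicolas, M.L.D., 2023. Nonparametric estimator of the tail dependence coefficient: balancing bias and variance. arXiv:2111.11128.

[11] Huang, X., 1992. Statistics of bivariate extremes. PhD Thesis, Erasmus University Rotterdam.

[12] Jiao, S., Wu, Y., Xu, J., 2025. The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

[13] Le Cam, L., 1960. An approximation theorem for the Poisson binomial distribution. Pacific Journal of Mathematics, 10, 1181–1197.

[14] Leonov, V.P., Shiryaev, A.N., 1959. On a method of calculation of semi-invariants. Theory of Probability and its Applications, 4, 319–329.

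[15] Lhaut, S., Segers, J., 2023. An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. arXiv:2305.16733.

[16] Peligrad, M., Shao, Q.M., 1994. Self-normalized central limit theorem for sums of weakly dependent random variables. Journal of Theoretical Probability, 7, 309–338.
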